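# How Much Memory Can Linking States Save in Bayes-Adaptive POMDPs?

Claude

*Autonomous unpublished manuscript*

## Abstract

BA-POMCP represents its belief by $K$ particles, each carrying $n$ Dirichlet counts, and its linking states let related particles share these counts. We determine, up to a logarithmic factor, how much memory any such sharing can save in the worst case. Suppose that the belief starts from one count vector and is updated by rejection sampling, that $n\ge100K$, and that $n$ and the numbers of actions, observations and steps are polynomial in $K$. Then $O(n\sqrt{K\log K})$ words suffice with high probability, while every data structure that can report the counts needs $\Omega(n\sqrt{K/\log K})$ words on some problem. The upper bound follows from a bound on particle genealogies that allows feedback and needs no mixing or bounded likelihoods. The lower bound uses a near-optimal planner and a true model drawn from the agent's own prior.

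## 1 Introduction

A Bayes-Adaptive POMDP (BA-POMDP) turns learning into planning by adding a vector of counts to the hidden state [15]. Katt, Oliehoek and Amato [8] made this approach scale by extending POMCP [16] to it. Their method, BA-POMCP, holds one count vector per particle, and their experiments use a thousand particles and up to five million counts. To avoid copying these vectors they introduce *linking states*, in which a particle points to a shared table and records only its own changes. They give no bound on how much this can save.

Sharing works because resampling makes particles close relatives. The same idea underlies the maps of FastSLAM and DP-SLAM [12, 4], and lazy copying in probabilistic programs [13]. The closest analysis is by Jacob, Murray and Rubenthaler [6]. For a fixed observation sequence and likelihoods bounded above and below, they bound the expected size of the ancestry tree after $t$ steps by $t+O(K\log K)$. Koskela et al. [11] study the limiting genealogy under strong mixing conditions. This work suggests that one full table, plus a few recent changes per particle, should be enough. However, counts do not mix, and a planner chooses its actions by looking at the particles.

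We show that the worst case is about $\sqrt K$ full tables when the problem size and run length are polynomial in $K$ and $n\ge100K$. This rests on two results.

- **An upper bound on lineages.** Consider any filter with multinomial resampling whose update is chosen at each step, possibly adversarially, from $J$ alternatives. With high probability its particles have at most $2K/d+O(\sqrt{K\log(KJ)})$ ancestors $d$ steps back.
- **A nearly matching domain.** In a Tiger-like problem with many doors, a near-optimal planner keeps $\Omega(\sqrt{K/\log(KT)})$ lineages alive for $T$ episodes, provided $K$ is large compared with $\log T$. Their counts are incompressible, even approximately.

These bounds concern the cost of storing a given number of particles. How many particles a filter needs is a separate question; see [5] for recent lower bounds.

## 2 Background

### 2.1 BA-POMDPs

A BA-POMDP has actions $A$, observations $Z$ and augmented states $\langle s,\chi\rangle$. For a pair $(s,a)$ with unknown dynamics, the *row* $\chi_{sa}$ holds Dirichlet counts over the possible outcomes $(s',z)$. An outcome occurs with probability proportional to its count, which then increases by one. Known rows need no counts. We write $n$ for the number of counts in $\chi$. Between episodes, $s$ is reset and $\chi$ is kept.

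We call an agent *$\eta$-optimal* if each of its actions has a value within $\eta$ of the best. Values refer to the rest of the episode and to the current particle belief.

### 2.2 Particle beliefs

After action $a$ and observation $z$, rejection sampling simulates randomly chosen particles until $K$ of them have produced $z$. Let $Q(x,dx')$ be the probability of moving from augmented state $x$ to $x'$ while emitting $z$. Given particles $x_1,\dots,x_K$, the new particles are independent, with

$$
\Pr(\text{parent}=i,\ \text{child}\in dx')=\frac{Q(x_i,dx')}{\sum_k Q1(x_k)}. \tag{1}
$$

Here $Qf(x)=\int f(x')\,Q(x,dx')$. If the denominator is zero, the filter halts and has no further particles.

Equation (1) makes sense for any kernel with $Q1(x)<\infty$, on any state space. It also covers the bootstrap filter with multinomial resampling.

## 3 Sharing Counts via Path Copying

**Linking states.** A linking state merges its private changes into a new full table once they become too numerous [8]. Up to $K$ full tables can therefore exist at once.

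**Count trees.** For the upper bound we use path copying [3, 12], which is a standard structure. The increments made to the prior counts are stored in the leaves of a balanced binary tree. Each internal node stores the sum below it, and a particle holds a pointer to a root.

To increment a count, we copy the path to its leaf and link to all other subtrees. Unreachable nodes are freed by reference counting. Copying a particle takes constant time. Reading a count, incrementing it, and sampling from a row each take $O(\log n)$ amortized time.

> **Algorithm 1** Update$(b,a,z)$
>
> 1. Let $b'$ be empty.
> 2. Draw $\langle s,\mathit{root}\rangle$ uniformly from $b$, and sample $(s',z')$ without changing any counts.
> 3. If $z'=z$, add $\langle s',\mathrm{Increment}(\mathit{root},s,a,s',z)\rangle$ to $b'$.
> 4. If $|b'|<K$, go to line 2.
> 5. Release the roots in $b$ and return $b'$.

The memory in use depends on how many lineages survive, which we bound next.

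## 4 Theoretical Analysis

**Definition 1.** A *filter with $J$ choices* has, at each step, a fixed list of at most $J$ kernels. One is selected, in a way that may depend on the entire past and on outside randomness. The particles are then updated by (1). We write $N_{t,d}$ for the number of particles at time $t-d$ that have a descendant at time $t$.

The belief of any BA-POMDP agent that uses rejection sampling is such a filter, with $J\le2|A||Z|$. The factor two allows for the reset between episodes.

**Theorem 2.** *Consider any filter with $J$ choices and $K\ge5$ particles. Let $0<\delta<1$ and $\Lambda=\log(K^5J/\delta)$. For each $t$, with probability at least $1-\delta$,*

$$
N_{t,d}\ \le\ \frac{2K}{d}+18\sqrt{K\Lambda}\qquad\text{for all }1\le d\le t .
$$

*Proof.* See Appendix A. ∎

The first term is the classical number of ancestors under equal weights when $1\ll d\ll K$ [10], including the constant. The second bounds all that the model and the agent can do to slow coalescence.

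**Corollary 3.** *Run Algorithm 1 for $t_{\max}$ steps in any BA-POMDP, with any agent, starting from $K\ge5$ particles that share one count vector. Let $\Lambda=\log(2K^5|A||Z|t_{\max}/\delta)$. With probability at least $1-\delta$, the number of tree nodes never exceeds*

$$
O\big(n\sqrt{K\Lambda}+K\log K\log n\big).
$$

*Proof.* If $\Lambda>K$, the trivial bound $O(nK)$ suffices. Otherwise, apply Theorem 2 at every step with failure probability $\delta/t_{\max}$, and put $d_0=\lceil\sqrt{K/\Lambda}\rceil$.

A node in a particle's tree either belongs to the tree of its ancestor $d_0$ steps back, or was created later on its lineage. The number of nodes is thus at most

$$
2nN_{t,d_0}+O(\log n)\sum_{d<d_0}N_{t,d}.
$$

Theorem 2 gives $N_{t,d_0}=O(\sqrt{K\Lambda})$ and bounds the sum by $O(K\log K)$. If $t<d_0$, the single initial tree replaces the first term. An update in progress adds $O(K\log n)$ nodes. ∎

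We now turn to the lower bound. A data structure *stores the belief in $B$ bits with error $\epsilon$* after $T$ episodes if a fixed decoder can recover the count vectors of the $K$ particles from these bits alone. The vectors may be listed in any order, and each may have $\ell_1$ error $\epsilon T$. Linking states and count trees have $\epsilon=0$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $K\ge5$, $T\ge1$, $m\ge2$ and $1\le j\le L$ be integers such that*

$$
CL^2\log(KT)\le Kj. \tag{2}
$$

*There is a BA-POMDP with three-step episodes, at most $(L+1)^j$ actions, $80K+1$ observations, and one prior vector of $n=m+L+40K$ positive counts, for which the following holds. Let the true model be drawn from the prior, and let the agent be $1/(24000L)$-optimal. Then after $T$ episodes:*

*(a) With probability at least $0.9$, we have $N_{3T,d}\ge L$ for every $d<3T$.*

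*(b) If a data structure stores the belief in $B$ bits with error $\epsilon$, with probability at least $1/2$, then*

$$
B\ \ge\ L\Big((m-1)\log_2\frac1{4\epsilon+2m/T}-\log_2K\Big)-2 .
$$

*Proof.* Section 5 describes the domain, and Appendix B analyzes it. ∎

Only finitely many particle beliefs can occur in $T$ episodes. Hence any planner that converges in probability to optimal actions, as BA-POMCP does [8], meets the optimality condition with enough simulations, outside an event of arbitrarily small probability.

**Corollary 5.** *Let $K$ be large and $100K\le n\le K^{O(1)}$. Consider BA-POMDPs with one prior vector of $n$ counts and at most $n$ actions and $n$ observations, run for $3n^2$ steps. In the worst case over problems and agents, storing the rejection-sampled belief exactly, with probability at least $1/2$, takes*

$$
\Omega\big(n\sqrt{K/\log K}\big)\quad\text{and}\quad O\big(n\sqrt{K\log K}\big)
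$$

*words of $\Theta(\log n)$ bits.*

*Proof.* Corollary 3 gives the upper bound. For the lower bound, apply Theorem 4 with $j=1$, $T=n^2$, $\epsilon=0$ and the largest $L$ allowed by (2). Then $m=n-L-40K\ge n/2$, so $B=\Omega(Ln\log n)$. ∎

Allowing a small constant error changes little: with $\epsilon=1/16$, the same problem needs $\Omega(Ln)$ bits.

The dependence on $\log|A|$ is also necessary. For general $j$, we have $\log|A|=O(j\log K)$. With $n\ge100K$ and $T=n^2$ polynomial in $K$, the two bounds become $\Omega(n\sqrt{Kj/\log K})$ and $O(n\sqrt{Kj\log K})$, for $j$ up to a small multiple of $K/\log K$. At that extreme, sharing saves at most a logarithmic factor.

## 5 A Worst-Case Domain

**Setup.** A tiger favors one of $L$ doors, but the agent's sensor may instead be stuck in one of $M=40K$ faulty modes. A *label* is a door or a faulty mode. An action is a set $S$ of at most $j$ doors to open. Put $\beta=1/(2400L)$. Each episode has three steps.

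1. From the start state, an unknown row draws a hidden label $\ell$. Its prior counts total $\alpha=1/(200KT)$. Of this total, $2\%$ is divided equally among the doors and $98\%$ among the faulty modes.
2. The agent opens $S$, earns $\beta|S|-\mathbb I\{\ell\in S\}$, and moves to an exit state. It observes a number $y\in\{1,\dots,M\}$ and whether there is a growl. Faulty mode $y$ always gives the number $y$ and a growl. A door $\ell$ gives a uniform number and, independently, a growl with probability $2/3$ if $\ell\in S$ and $1/3$ otherwise. These dynamics are known.
3. From the exit state, an unknown row draws one of $m$ hidden terminal states. Its prior counts all equal one.

Steps 1 and 3 describe the action $S=\emptyset$, which gives no reward and a null observation. Any other action at these steps ends the episode with reward $-1$, so the agent never takes it. As usual in POMDPs, rewards do not enter the belief update.

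**Why lineages survive.** Because $\alpha$ is small, each lineage keeps the first label it draws. The true sensor is probably in a faulty mode that no particle has drawn. The agent therefore believes in the doors and hears a growl in every episode. It opens doors that few particles support, and the growl doubles the weight of exactly those particles. Maximizing reward thus rescues each lineage before it dies out. Meanwhile, the lineages fill the exit row with unrelated counts.

This mechanism is a form of balancing selection, which is known to maintain many alleles in a finite population [9]. It is also related to the cycles of a misspecified Bayesian learner [14].

**Comparison with fixed observations.** On the event constructed in the proof, the particles' weights differ by at most a factor of two after the first episode. Yet the ancestry tree has at least $LT$ nodes. Bounded weights therefore do not give a bound of order $T+K\log K$ once actions depend on the particles.

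## 6 Conclusion

In the polynomial regime of Corollary 5, sharing reduces the memory of a particle belief from $K$ count tables to about $\sqrt K$. No data structure improves on count trees by more than a factor $O(\log K)$ in the worst case.

The lower bound applies to storing the particles that the filter produces. It does not restrict methods that change the filter or discard counts that are irrelevant to the reward, and its domain relies on the filter missing the true model. We leave open the logarithmic gap, and whether the square-root term in Theorem 2 is needed when $J=1$.

## Appendix A: Proof of Theorem 2

### Notation

Fix $K$ initial particles, called *founders*, and kernels $Q_1,\dots,Q_d$. A founder *survives* if it has a descendant in generation $d$. Let $N$ be the number of survivors, and put $\mu=2K/d$.

Given positive numbers $c=(c_1,c_2,\dots)$, let $P_c$ be the law of the following branching process started from the founders. Each individual $x$ in generation $t-1$ independently has children forming a Poisson process with intensity $c_tQ_t(x,\cdot)$. Each generation is listed in random order. Under $P_c$, different founders have independent families.

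Representing multinomial resampling as conditioned Poisson branching is classical [7]. The difficulty here is that the appropriate $c_t$ depends on the whole population.

### Proof of Main Theorem

We use Lemma 6, proved below. If $\Lambda>K$ the claim is trivial, so assume $\Lambda\le K$. Put $R=\sqrt{K\Lambda}$ and $d_0=\lceil\sqrt{K/\Lambda}\rceil$. Then $R\ge\Lambda\ge8$ and $\Lambda d_0\le2R$.

Fix $d\le\min(d_0,t)$ and condition on the past at time $t-d$. There are at most $J^d$ possible sequences of kernels for the next $d$ steps. For each sequence, build a filter that always uses that sequence. It copies the real filter while their choices agree, and continues independently afterwards.

The real filter coincides with one of these filters. By Lemma 6 with $x=16R$ and a union bound,

$$
\Pr(N_{t,d}\ge\mu+x)\le(K^5J)^d\Big(e^{-x^2/(2(\mu+x))}+\frac1{r!}\Big),\qquad r\ge8R .
$$

The three factors satisfy

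$$
(K^5J)^d\le\delta e^{\Lambda d},\qquad
\frac{x^2}{2(\mu+x)}\ge\min\Big(\frac{x^2}{4\mu},\frac x4\Big)\ge2\Lambda d,\qquad
r!\ge e^r\ge e^{2\Lambda d}.
$$

The probability is therefore at most $2\delta e^{-\Lambda d}$. Summed over $d\ge1$, this is less than $\delta$.

Outside these events, the claim holds for $d\le d_0$. For $d>d_0$, we have $N_{t,d}\le N_{t,d_0}\le2K/d_0+16R\le18R$. ∎

**Lemma 6.** *For a filter with fixed kernels, $K\ge5$, $x>0$ and $r=\lceil(\mu+x)/2\rceil$,*

$$
\Pr(N\ge\mu+x)\le K^{5d}\Big(e^{-x^2/(2(\mu+x))}+\frac1{r!}\Big).
$$

*Proof.* **Comparison with branching.** At step $t$, let $w_i$ be the sum of $Q_t1$ over the descendants of founder $i$ in generation $t-1$. The *multiplier* of this step is the unique integer power $c_t$ of $1+1/K$ such that

$$
K\le c_t\sum_iw_i<K+1 .
$$

The filter step equals the Poisson step with this multiplier, conditioned on producing exactly $K$ children. That event has probability at least

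$$
e^{-K-1}K^K/K!\ \ge\ 1/(e^2\sqrt K)\ \ge\ K^{-2}.
$$

Hence, for any fixed $c_1,\dots,c_t$ and any event $F$ concerning generations up to $t$,

$$
\Pr(F,\ \text{the multipliers are }c_1,\dots,c_t)\le K^{2t}P_c(F,\ \text{generations }1,\dots,t\text{ have size }K). \tag{3}
$$

**Counting multipliers.** Call founder $i$ *visible* for a candidate multiplier $c'$ if $1/K\le c'w_i<K+1$. Whatever $w_i$ is, this holds for at most $1+2(K+1)\log(K+1)\le K^2$ candidates.

Given a prefix $c_1,\dots,c_{t-1}$, let $v(c')$ be the expected number of founders visible for $c'$ at step $t$ under $P_c$. Then

$$
\sum_{c'}v(c')\le K^3.
$$

Call $c'$ *heavy* if $v(c')\ge1$, and *light* otherwise. Each prefix has at most $K^3$ heavy continuations. If $N\ge\mu+x$, one of the following three cases occurs.

*Case 1: at some step, fewer than $r$ founders are visible for the actual multiplier.* At least $r$ children at that step must then descend from invisible founders. These founders hold at most a fraction $1/K$ of the total weight. This case has probability at most $d\binom KrK^{-r}\le d/r!$.

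*Case 2: some multiplier is light, and at least $r$ founders are visible at the first such step $t$.* Fix one of the at most $K^{3(t-1)}$ heavy prefixes. Under $P_c$, the founders are visible independently. For a light $c'$, at least $r$ are visible with probability at most $v(c')^r/r!\le v(c')/r!$. Sum over $c'$ and over prefixes, and apply (3) to the first $t-1$ steps. This gives the bound $K^{5t-2}/r!$ for step $t$.

Summing over $t$, Cases 1 and 2 together have probability at most $K^{5d}/r!$.

*Case 3: all multipliers are heavy.* There are at most $K^{3d}$ such sequences. Fix one, and let $Y$ count all individuals in generations $0,\dots,d-1$. For $\theta>0$, Lemma 7 below and the independence of the families give

$$
E_c\big[e^{-2\theta Y/d^2}(1+\theta)^N\big]\le1 .
$$

If every generation has size $K$, then $Y=Kd$. Taking $\theta=x/\mu$, we obtain

$$
P_c(N\ge\mu+x,\ \text{all sizes are }K)\le e^{\theta\mu}(1+\theta)^{-(\mu+x)}\le e^{-x^2/(2(\mu+x))},
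$$

where the last step is the usual estimate in the Poisson Chernoff bound. By (3), Case 3 contributes at most $K^{5d}$ times this quantity. ∎

The remaining lemma says that a Poisson family is unlikely to be both long-lived and small, whatever its types and kernels. Addario-Berry [1] proves results in this spirit for single-type trees. Bounding generating functions by linear fractions is a classical technique [2].

**Lemma 7.** *Start $P_c$ from one individual. Let $Y$ count generations $0,\dots,d-1$, and let $I$ indicate that generation $d$ is nonempty. For every $\lambda>0$,*

$$
E_c\big[e^{-\lambda Y}\big(1+\tfrac12\lambda d^2I\big)\big]\le1 .
$$

*Proof.* For an individual $x$ in generation $d-k$, define $Y$ and $I$ using its own subtree. Put

$$
f_k(x)=1-E[e^{-\lambda Y}],\qquad g_k(x)=E[e^{-\lambda Y}I].
$$

Thus $f_0=0$ and $g_0=1$. We show by induction that $g_k\le q_kf_k$ for $k\ge1$, where $q_k=2/(\lambda k^2)$.

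Take an individual $x$ in generation $d-k-1$. Let $u$ and $y$ be the integrals of $f_k$ and $g_k$ against its offspring intensity. The Poisson product formula gives

$$
E[e^{-\lambda Y}]=e^{-\lambda-u},\qquad E[e^{-\lambda Y}(1-I)]=e^{-\lambda-u-y}.
$$

Therefore

$$
\frac{g_{k+1}(x)}{f_{k+1}(x)}=\frac{1-e^{-y}}{e^{\lambda+u}-1}.
$$

For $k=0$, this is at most $1/\lambda\le q_1$. For $k\ge1$, the induction hypothesis gives $y\le q_ku$, so the ratio vanishes if $u=0$. Otherwise, use $1-e^{-y}\le y/(1+y/2)$ and $e^{\lambda+u}-1\ge\lambda+u$, and then Cauchy–Schwarz:

$$
\frac{g_{k+1}(x)}{f_{k+1}(x)}
\le\frac{q_k}{(1+q_ku/2)(1+\lambda/u)}
\le\frac{q_k}{\big(1+\sqrt{q_k\lambda/2}\big)^2}
=\frac{q_k}{(1+1/k)^2}=q_{k+1}.
$$

The expectation in the lemma equals $1-f_d+g_d/q_d$, which is at most one. ∎

## Appendix B: Proof of Theorem 4

### An ideal process

We first compare the real process with an *ideal* one. In the ideal process, labels are drawn at the first step and inherited unchanged thereafter. At every opening step, the agent observes a growl and one fixed, uniformly drawn number. The weights at that step are $2$ for doors in $S$, $1$ for other doors, and $0$ for faulty modes. All other steps have equal weights.

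The two processes can be coupled to agree unless one of three events occurs.

- The first true label is a door. This has probability $0.02$.
- The first true label is a faulty mode, and some particle draws it at the first step. This has probability at most $K/M=0.025$.
- A particle or the environment later changes its label. Averaged over the prior, the environment's labels follow the same Pólya urn as a particle's. Before any change, each draw causes one with probability at most $\alpha$. The total is at most $(K+1)T\alpha\le0.01$.

The processes thus agree with probability at least $0.945$. We now work in the ideal process, and call the particles with a given door label a *clan*.

### Proof of part (a)

Put $\tau=\beta K$. If a fraction $p_\ell$ of the particles has label $\ell$, opening $S$ has value $\sum_{\ell\in S}(\beta-p_\ell)$. The agent is $\beta/10$-optimal. Comparing $S$ with the sets obtained by removing or adding one door gives two rules:

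- **(R1)** The agent never opens a door whose clan is larger than $1.1\tau$.
- **(R2)** If it opens fewer than $j$ doors, it opens every door whose clan is smaller than $0.9\tau$.

**The first episode.** By (2) and $j\le L$, we have $K/L\ge C\log(KT)$. For large $C$, Chernoff and union bounds give the following with probability at least $0.99$. After step 1, every clan is within a factor of two of its mean $K/(50L)$. Each clan then has sampling probability at least $1/(8L)$ at step 2, and size at least $K/(16L)$ after it. After step 3, its size is at least $K/(32L)\ge\tau/2$.

**Clans shrink slowly.** From now on, let $X_t$ be the size of one clan. Let $X_t^+=2X_t$ if its door is opened in the next step, and $X_t^+=X_t$ otherwise. Given the past and the action, $X_{t+1}$ is binomial. By (R1), its mean is at least $\rho X_t^+$, where $\rho=1/(1+2j\beta)$. For $u>0$, it follows that

$$
E_t[e^{-uX_{t+1}}]\le\exp\big(-\rho X_t^+(1-e^{-u})\big)\le\exp\Big(-\frac{\rho uX_t^+}{1+u}\Big).
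$$

Induction on $w$, using $X^+\ge X$ at later steps and $\rho\le1$, gives

$$
E_t[e^{-uX_{t+w}}]\le\exp\Big(-\frac{\rho^wuX_t^+}{1+wu}\Big).
$$

For $1\le w\le12L/j$, we have $\rho^w\ge e^{-24L\beta}\ge0.99$. Markov's inequality with $u=1/(20w)$ yields

$$
\Pr\nolimits_t\big(X_{t+w}<0.89X_t^+\big)\le\exp\big(-X_t^+/(400w)\big).
$$

When $X_t\ge\tau/4$, the right side is $\exp(-\Omega(Kj/L^2))$. There are at most $36L^2T$ choices of clan, $t$ and $w$. By (2) with $C$ large, with probability at least $0.99$ every clan satisfies

$$
X_{t+w}\ge0.89X_t^+\quad\text{whenever } X_t\ge\tau/4\text{ and }1\le w\le12L/j. \tag{4}
$$

**Clans are rescued in time.** Divide the remaining episodes into windows of $\lceil3L/j\rceil$ episodes. A window has at most $12L/j$ steps. Suppose that (4) holds and that every clan starts a window with size at least $\tau/2$.

By (4), every clan has size at least $0.445\tau$ throughout the window. Once its door has been opened, it has size at least $0.79\tau$ for the rest of the window. After a second opening, it has size at least $1.4\tau$. By (R1), no door is opened three times in the window.

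A complete window thus has at most $2L$ openings, although it has room for at least $3L$. In some episode, the agent therefore opens fewer than $j$ doors. By (R2), each clan at that moment either has its door opened or has size at least $0.9\tau$. In both cases, (4) shows that it ends the window with size at least $0.79\tau>\tau/2$.

By induction, all $L$ clans survive, including through a final incomplete window. Their ancestors at time 1 are distinct. The probability that this happens and that the coupling succeeds is at least $0.945-0.02>0.9$. ∎

### Proof of part (b)

Let $U$ be the uniform distribution on vectors of $m$ nonnegative integers with sum $T$. This is the law of the increments after $T$ draws from a Pólya urn whose initial counts all equal one.

**The clans hold independent information.** If all clans survive, choose one uniformly random member from each. Let $V_1,\dots,V_L$ be their increments in the exit row. We claim that

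$$
\Pr(\text{all clans survive},\ V_1=v_1,\dots,V_L=v_L)\le\prod_{\ell=1}^LU(v_\ell). \tag{5}
$$

Weights are constant within a clan. Condition on the past, the action and the new clan sizes. The new members are then independent copies of uniformly chosen members of their own clans, each with one urn draw added if the step is an exit step.

In conditional expectation, the product of the clans' empirical distributions therefore evolves like $L$ independent urns. Restricting to the event that no clan dies only removes mass. All increments start at zero, so induction over the steps proves (5), however the agent's choices depend on the counts.

**Counting memory states.** Consider the vectors in the support of $U$ within $\ell_1$ distance $\epsilon T$ of a given point. Any two are within $r=\lfloor2\epsilon T\rfloor$ of each other, and each is determined by its first $m-1$ coordinates. Their total mass is thus at most

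$$
\frac{2^{m-1}\binom{r+m-1}{m-1}}{\binom{T+m-1}{m-1}}\le\Big(4\epsilon+\frac{2m}T\Big)^{m-1}=:q .
$$

One memory state decodes to $K$ vectors. The tuples $(v_1,\dots,v_L)$ whose entries are all within $\epsilon T$ of decoded exit-row increments have $U^{\otimes L}$-mass at most $(Kq)^L$.

With probability at least $0.4$, the storage succeeds, the coupling succeeds and all clans survive. By (5) and a union bound over memory states, $0.4\le2^B(Kq)^L$. Taking logarithms proves the claim. ∎
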